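\documentclass{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Trading Data for Training Time under Minimal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A larger training set can make learning faster as well as more accurate. Known polynomial gaps between statistical and efficient sample complexity rest on cryptographic, average-case or exponential-time assumptions. Superpolynomial worst-case hardness of $\NP$ was known to give only a logarithmic lower bound. We show that $\NP\not\subseteq\Ppoly$ gives a tight polynomial gap: for every rational $\delta\in(0,1)$, there is a class of VC dimension one over $\{0,1\}^n$ whose efficient agnostic sample complexity is $\Theta(n^{1-\delta}/\epsilon^2)$. For two standard ways of presenting a class of bounded VC dimension, we determine exactly which assumption is needed for a gap against polynomial-size learners. We also show that, up to polynomial factors and within the available hardness, runtime can follow any nonincreasing function of the sample size.
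\end{abstract}

\section{Introduction}

Examples are often cheaper than computation, so it is natural to ask when one can be exchanged for the other. Shalev-Shwartz, Shamir and Tromer \cite{SST} proved that such an exchange occurs in agnostic, improper learning. Their problem can be learned from a number of examples that does not depend on the instance length $n$. If one-way permutations exist, it cannot be learned in polynomial time from $O(\log n)$ examples, although it can be from $O(n/\epsilon^2)$. This leaves an exponential distance between the two bounds, and it does not tell us whether cryptography is essential.

The idea behind our improvement is as follows. Write $k$ unrelated computational questions into every instance, together with a pointer to one of them, and let the label be the answer to that question. A learner with unlimited time reads the questions from one example and answers them itself. A learner with many more than $k$ examples memorizes the answers. A learner with far fewer than $k$ examples must answer a question whose answer it has not seen. The answers it has seen concern other questions, so we can hard-wire them into a circuit. Earlier reductions from \cite{SST,BKST} guess the $m$ training labels and lose a factor of $2^m$. Hard-wiring avoids this loss.

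Our aim is to develop this idea into a full account of the tradeoff for classes of bounded VC dimension. After fixing the model, we prove that $\NP\not\subseteq\Ppoly$ yields a gap of $1/\epsilon^2$ versus $n^{1-\delta}/\epsilon^2$ examples, with lower and upper bounds that match up to a constant factor (Theorem~\ref{thm:main}). The class is enumerable with an $\NP$ oracle. We obtain the same gap for a class that is described without an oracle, assuming an inseparable pair of disjoint $\NPpoly$ sets. We then prove that each assumption is necessary in its setting (Theorem~\ref{thm:nec}). Finally, we realize arbitrary tradeoff curves (Theorem~\ref{thm:curve}), and obtain gaps of any polynomial size from average-case hardness of $\NP$ (Theorem~\ref{thm:avg}).

\subsection{Related Work}

Decatur, Goldreich and Ron \cite{DGR} introduced computational sample complexity and obtained arbitrarily large polynomial gaps from cryptographic assumptions. Servedio \cite{Ser} obtained cryptographic gaps for classes of decision lists, one of which is learnable from $O(1)$ examples. The agnostic construction of \cite{SST} uses randomized hypotheses and an example domain in which the instance determines the label. Our hypotheses are deterministic and our labels are unrestricted, which is why our statistical rate is $1/\epsilon^2$. Daniely, Linial and Shalev-Shwartz \cite{DLS} proved a gap for a natural class, halfspaces over sparse vectors, assuming that random 3CNF formulas are hard to refute. All these assumptions concern average-case hardness.

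The closest work is that of Blanc, Koch, Strassle and Tan \cite{BKST}, who gave the first tradeoffs from worst-case hardness, in the realizable setting. Their instances consist of a formula and an index, and the label is a bit of an encoded satisfying assignment. We borrow this tag-and-index format, as well as their notion of an $\NP$-enumerable class. The results compare as follows. In every row, the statistical sample complexity is independent of $n$.

\begin{center}
\begin{tabular}{l|l|c|c}
 & Assumption & Hard with & Easy with\\ \hline
\cite{SST} & one-way permutations & $O(\log n)$ & $O(n/\epsilon^2)$\\
\cite{BKST}, constant $\epsilon$ & $\mathsf{RP}\ne\NP$ & $O(\log n)$ & $O(n)$\\
\cite{BKST}, constant $\epsilon$ & randomized ETH & $cn$ & $O(n)$\\
Theorem~\ref{thm:main} & $\NP\not\subseteq\Ppoly$ & $cn^{1-\delta}/\epsilon^2$ & $O(n^{1-\delta}/\epsilon^2)$
\end{tabular}
\end{center}

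The reduction in \cite{BKST} turns a time lower bound $t$ into a sample lower bound of order $\log t$. Ours gives a polynomial sample bound from any superpolynomial circuit lower bound. Our assumption is non-uniform, so it is stronger than $\mathsf{RP}\neq\NP$ and formally incomparable with the randomized exponential time hypothesis (ETH). In particular, we do not subsume the third row. Appendix~\ref{app:oracle} shows that no relativizing proof obtains a polynomial gap from $\mathsf{RP}\ne\NP$. The paper \cite{BKST} also obtains any polynomial gap $p(n)$, assuming that $\mathsf{NTIME}(p(n))$ requires time $2^{\Omega(p(n))}$. Theorem~\ref{thm:avg} obtains such gaps with neither exponential hardness nor one-way functions.

There are barriers to proving that improper learning from unlimited data is $\NP$-hard \cite{ABX}, and a recent result in that direction assumes obfuscation and a conjecture in proof complexity \cite{GJK}. We make no such claim, since our classes become easy with enough data.

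Several tools come from elsewhere. Schapire \cite{Sch} showed that learnability yields small circuits for the target. Our targets already have small circuits, and we extract a circuit for a different function, of which each target holds only $k$ values. Using solved instances as advice goes back to work on selective sets and bounded queries \cite{Ko,ABG}. The minimax step is the one used for hard-core distributions \cite{Imp}, and the factor $1/\epsilon^2$ comes from the classical argument of Assouad. Our converse uses witnesses of VC dimension, which were developed in computable learning \cite{Ste,DKRS}. To our knowledge, the connection between sample-time gaps and disjoint pairs is new.

\section{The Formal Model}

Let $\X=\{0,1\}^n$, and let $\H$ be a class of functions from $\X$ to $\{0,1\}$. For a distribution $\D$ over $\X\times\{0,1\}$, write $\err(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$.

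We measure computation by circuit size. Gates have fan-in two and may compute any Boolean function. Inputs, random bits and constants are free. A \emph{learner} with $m$ examples is a randomized circuit $L(S,x)$ that receives a training set $S$ and predicts the label of $x$. It is \emph{$\epsilon$-accurate} for $\H$ if, for every $\D$,
\[
\Pr_{S\sim\D^m,\ (x,y)\sim\D}[L(S,x)\neq y]\ \le\ \min_{h\in\H}\err(h)+\epsilon .
\]
Let $T_{\H,\epsilon}(m)$ be the least size of such a learner, or $\infty$ if there is none. Examples can be ignored, so $T_{\H,\epsilon}$ is nonincreasing.

This is the circuit version of the function studied in \cite{SST}. An algorithm with polynomial training and prediction time gives a learner of polynomial size, so our lower bounds apply to all such algorithms, including improper ones.\footnote{If only the expected runtime is bounded, stop at $1/\epsilon$ times the bound. This adds at most $\epsilon$ to the error and changes only our constants.}

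The way a class is presented has to be restricted, since otherwise one could hide an arbitrary truth table in its definition. We consider two conventions for a family $(\H_n)$ of nonempty classes.
\begin{itemize}
\item The family is \emph{explicit} if there are circuits $E_n$ of size $\poly(n)$ such that $\H_n=\{E_n(\theta,\cdot):\theta\in\{0,1\}^{\poly(n)}\}$.
\item The family is \emph{$\NP$-enumerable} \cite{BKST} if a polynomial-time algorithm with an $\NP$ oracle maps $1^n$ and a seed of length $\poly(n)$ to a circuit, and the functions obtained in this way are exactly those of $\H_n$.
\end{itemize}

\subsection{A Warm-up Example}

Let an instance be $(\varphi_1,\dots,\varphi_k,i)$, where the $\varphi$'s are Boolean formulas and $i\in[k]$. Each list of formulas defines one hypothesis. On instances carrying that list, it reports whether $\varphi_i$ is satisfiable. On other instances it is zero.

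Suppose that a small learner has error at most $1/6$ with $k/6$ examples. Draw the formulas independently from an arbitrary distribution $\mu$, and let the index be uniform. With probability at least $5/6$, the test index $j$ does not occur in the sample. Hence the error is at most $1/3$ even if we replace the training labels at index $j$ by coin flips. Now fix everything except $\varphi_j$. What remains is a small circuit that decides satisfiability with error at most $1/3$ under $\mu$. Since $\mu$ was arbitrary, the minimax theorem and a majority vote give a small circuit for SAT. The next section makes this argument precise and finds the correct dependence on $\epsilon$.

\section{Deriving gaps from worst-case hardness}\label{sec:main}

Both of our assumptions can be expressed through one notion.

\begin{definition}
A \emph{pair} consists of two languages $A_0,A_1\in\NPpoly$. Let $U_\ell$ be the set of $\ell$-bit strings that belong to exactly one of them. For $z\in U_\ell$, define $f(z)$ by $z\in A_{f(z)}$. For $V\subseteq U_\ell$, let $\sigma(V)$ be the least size of a deterministic circuit that agrees with $f$ on $V$, and put $\sigma(\ell)=\sigma(U_\ell)$. The pair is \emph{hard} if $\sigma(\ell)$ is not bounded by a polynomial, and \emph{disjoint} if $A_0\cap A_1=\emptyset$.
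\end{definition}

In the \emph{SAT pair}, $z$ encodes two formulas $(\varphi_0,\varphi_1)$, and $z\in A_b$ when $\varphi_b$ is satisfiable. This pair is hard if $\NP\not\subseteq\Ppoly$, by an argument of Selman \cite{Sel}. Indeed, suppose that $f$ has polynomial-size circuits. Given a formula, apply the circuit to the two restrictions of its first variable, keep the selected restriction, and repeat. Every step preserves satisfiability, so this decides SAT.

Hard disjoint pairs are the non-uniform version of the inseparable pairs of Grollmann and Selman \cite{GS}. One exists if $\NP\cap\mathsf{coNP}\not\subseteq\Ppoly$: take a hard language and its complement. One also exists if there are one-way functions secure against circuits. In that case, take a pseudorandom generator from $s$ to $3s$ bits \cite{HILL} and, as in \cite{Naor}, use its image together with a disjoint translate of the image.

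\begin{theorem}\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$, and fix a rational $\delta\in(0,1)$. There are $k=\Theta(n^{1-\delta})$ and an $\NP$-enumerable family $(\H_n)$ of VC dimension at most one, consisting of decision trees of size $O(n)$, such that the following hold whenever $1/\poly(n)\le\epsilon\le1/6$.
\begin{itemize}
\item With $\lceil4/\epsilon^2\rceil$ examples, $\epsilon$-accurate learning is possible in time $2^{O(n^\delta)}$.
\item With at most $k/(648\epsilon^2)$ examples, no family of polynomial-size learners is $\epsilon$-accurate.
\item With $m=\lceil 4k/\epsilon^2\rceil$ examples, a uniform algorithm is $\epsilon$-accurate. It trains in time $\tilde O(mn)$ and predicts in time $O(n)$.
\end{itemize}
If a hard disjoint pair exists, the same conclusions hold for an explicit family, with circuit size in place of time in the first item.
\end{theorem}

The proof gives more. For every pair, with no assumption, it determines the cost of learning up to a fixed polynomial factor on both sides of the threshold. Here $\ell=\lfloor n^\delta\rfloor$.
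\begin{center}
\begin{tabular}{c|c}
Samples & $T_{\H,\epsilon}(m)$\\ \hline
$4/\epsilon^2\le m\le k/(648\epsilon^2)$ & between $\Omega(\sigma(\ell)/\ell)-1$ and $O(\sigma(\ell)/\epsilon^2)+\poly(n/\epsilon)$\\
$m\ge 4k/\epsilon^2$ & at most $\poly(n/\epsilon)$
\end{tabular}
\end{center}

We now define the learning problem. Let $k$ be a power of two. Read an instance as $(\tau,i)$, where $\tau$ is a string of fixed length called the \emph{tag}, and $i\in[k]$. Any remaining bits are ignored. A partial function $g$ from tags to $\{0,1\}^k$ defines a \emph{table class}, which consists of the zero function and the hypotheses
\[
h_\tau(\tau',i)=\ind{\tau'=\tau}\cdot g(\tau)_i,\qquad \tau\in\mathrm{dom}(g).
\]
These hypotheses have disjoint supports. Two points therefore cannot receive both labelings $(1,1)$ and $(1,0)$, so the VC dimension is at most one.

Given a pair and $V\subseteq U_\ell$, let $\H[V,k]$ be the table class with tags in $(\{0,1\}^\ell)^k$ and
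\[
g(z_1,\dots,z_k)=(f(z_1),\dots,f(z_k)),\qquad \mathrm{dom}(g)=V^k .
\]
For $n\ge2$, set $\ell=\lfloor n^\delta\rfloor$, let $k$ be the largest power of two with $k(\ell+1)\le n$, and put $\H_n=\H[U_\ell,k]$. The tag and index fit in $n$ bits. Each hypothesis is a decision tree of size $O(n)$, which checks the tag and then reads the index.

For the SAT pair, an $\NP$ oracle decides membership in $U_\ell$ and computes $f$. The family is therefore $\NP$-enumerable, with the tag as the seed and one extra bit to select the zero function.

For a disjoint pair the family is explicit. The parameter $\theta$ holds a tag $\tau=(z_1,\dots,z_k)$, bits $b_1,\dots,b_k$, purported certificates that $z_i\in A_{b_i}$, and an on/off bit. On input $(\tau',i)$, the evaluator outputs $b_i$ if it is on, all certificates are valid and $\tau'=\tau$. Otherwise it outputs $0$. By disjointness, valid certificates force $b_i=f(z_i)$. If $A_0,A_1\in\NP$, this evaluator is a uniform algorithm.\footnote{If the domain may be restricted, as in \cite{SST}, the same evaluator works for the SAT pair on instances with tags in $U_\ell^k$. The lower bound uses no other instances.}

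\subsubsection*{Learning with $k/(648\epsilon^2)$ Samples is Hard}

We use two lemmas, both proved in Appendix~\ref{app:tech}. The first says that a learner with few examples can predict one entry of a table from the other entries.

\begin{lemma}\label{lem:predict}
Let $0<\eta<1/2$, $0<\epsilon\le\eta/2$ and $m\le\eta^4k/(8\epsilon^2)$. Let $L$ be $\epsilon$-accurate for $\H$ with $m$ examples. Fix $h\in\H$ and instances $x_1,\dots,x_k$. Draw $j,i_1,\dots,i_m$ uniformly from $[k]$, bits $e_1,\dots,e_m$ with mean $1/2-\epsilon/\eta$, and fair bits $c_1,\dots,c_m$, all independently. Put
\[
y_s=\begin{cases}h(x_{i_s})\oplus e_s& i_s\ne j,\\ c_s& i_s=j,\end{cases}
\qquad S'=((x_{i_s},y_s))_{s=1}^m .
\]
Then $\Pr[L(S',x_j)\ne h(x_j)]\le\eta$.
\end{lemma}

\begin{lemma}\label{lem:minimax}
Let $V\subseteq U_\ell$. Suppose that for every distribution $\mu$ on $V$, some circuit of size at most $t$ disagrees with $f$ with $\mu$-probability at most $1/3$. Then $\sigma(V)\le c_0\ell(t+1)$, where $c_0$ is an absolute constant.
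\end{lemma}

Let $\epsilon\le1/6$, and let $L$ be an $\epsilon$-accurate learner for $\H[V,k]$ of size $t$, with $m\le k/(648\epsilon^2)$ examples. Fix a distribution $\mu$ on $V$ and draw $\tau=(z_1,\dots,z_k)$ from $\mu^k$. Run the experiment of Lemma~\ref{lem:predict} with $\eta=1/3$, $h=h_\tau$ and $x_i=(\tau,i)$. The lemma applies to every value of $\tau$, so
\[
\Pr[L(S',x_j)\neq f(z_j)]\le 1/3 .
\]

Let $\omega$ consist of $j$, the strings $z_i$ for $i\ne j$, all the $i_s,e_s,c_s$, and the random bits of $L$. Conditioned on $\omega$, the string $z_j$ still has distribution $\mu$. By averaging, we can fix $\omega$ so that the conditional error is at most $1/3$.

No label in $S'$ uses $f(z_j)$, so every label is now a constant. Every bit of every instance is either a constant or a bit of $z_j$. Thus $L(S',x_j)$, as a function of $z_j$, is computed by a deterministic circuit of size at most $t$. We never had to sample $\mu$ or evaluate $f$ efficiently. Since $\mu$ was arbitrary, Lemma~\ref{lem:minimax} gives
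\begin{equation}\label{eq:lower}
T_{\H[V,k],\epsilon}(m)\ \ge\ \frac{\sigma(V)}{c_0\ell}-1
\qquad\text{for all } m\le\frac{k}{648\epsilon^2}.
\end{equation}

Every $\ell\ge2$ equals $\lfloor n^\delta\rfloor$ for $n=\lceil\ell^{1/\delta}\rceil$. Polynomial-size learners for $(\H_n)$ would therefore bound $\sigma(\ell)$ by a polynomial, and the pair would not be hard. This proves the second item.

When $\epsilon=1/6$, the proof of Lemma~\ref{lem:predict} invokes the accuracy of $L$ only on noiseless distributions. So $k/18$ examples are insufficient even in the realizable case.

\subsubsection*{Inefficient Learning is Possible with $4/\epsilon^2$ Samples}

Both upper bounds come from empirical risk minimization (ERM) over a larger class. The next lemma is also proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:erm}
Partition $\X$ into blocks. In each block, designate at most $K$ pairwise disjoint subsets, called cells. Let $\G$ consist of the indicators of unions of cells from a single block, including the empty union. For every $\D$, an empirical risk minimizer $\hat h$ over $\G$ on $m$ examples satisfies
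\[
\E[\err(\hat h)]\le\min_{h\in\G}\err(h)+2\sqrt{K/m}.
\]
\end{lemma}

To compute $\hat h$, give each cell met by the sample a score, equal to its number of examples labeled $1$ minus its number labeled $0$. Choose the block whose positive scores have the largest sum, and take the union of its cells of positive score. Once we know the block and cell of each example and of the test point, this takes $\poly(n,m)$ gates.

Let $C$ be a circuit of size $\sigma(\ell)$ that agrees with $f$ on $U_\ell$. Take one block for each tag $\tau=(z_1,\dots,z_k)$, with the single cell $\{(\tau,i):C(z_i)=1\}$. Then $\G\supseteq\H_n$, and Lemma~\ref{lem:erm} with $K=1$ shows that $m=\lceil4/\epsilon^2\rceil$ examples suffice. The learner evaluates $C$ once per example and once at the test point, so its size is $(m+1)\sigma(\ell)+\poly(n,m)$. This is $2^{O(n^\delta)}$, because $\sigma(\ell)\le2^{O(\ell)}$. For the SAT pair we get a uniform algorithm by replacing $C$ with an exhaustive test of whether $\varphi_1$ is satisfiable.

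\subsubsection*{Efficient Learning is Possible with $4k/\epsilon^2$ Samples}

Keep one block per tag, and divide it into $k$ cells according to the index. The resulting class $\G$ contains every table class with these parameters. By Lemma~\ref{lem:erm} with $K=k$, ERM over $\G$ is $\epsilon$-accurate with $m=\lceil4k/\epsilon^2\rceil$ examples. Blocks and cells can now be read directly from the instances, so sorting the sample implements ERM in time $\tilde O(mn)$. The predictor stores one tag and $k$ bits. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The range of possible gaps}

This section addresses three questions left by Theorem~\ref{thm:main}: whether its assumptions can be weakened, whether the runtime has to fall in a single step, and whether the threshold can exceed $n$.

\subsection{Necessity of the Assumptions}

Say that a family of bounded VC dimension \emph{has no gap} if there is a constant $C$ such that $T_{\H_n,\epsilon}(\lceil C/\epsilon^2\rceil)\le\poly(n/\epsilon)$ for all $n$ and all $\epsilon\in(0,1)$.

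\begin{theorem}\label{thm:nec}
\leavevmode
\begin{itemize}
\item[(a)] Every $\NP$-enumerable family of bounded VC dimension has no gap if and only if $\NP\subseteq\Ppoly$.
\item[(b)] Every explicit family of bounded VC dimension has no gap if and only if there is no hard disjoint pair.
\end{itemize}
\end{theorem}

Thus, under either convention, if some family has any gap at all, then some family has the gap of Theorem~\ref{thm:main}.

The ``only if'' directions follow from Theorem~\ref{thm:main}. The ``if'' direction of (a) is essentially an observation of Pitt and Valiant \cite{PV}. It also follows from (b), because if $\NP\subseteq\Ppoly$ then every $\NP$-enumerable family is explicit and no pair is hard.

It remains to prove the ``if'' direction of (b). Here we cannot assume that ERM over the class is efficient. We use the following lemma in its place; see Appendix~\ref{app:tech} for the proof.

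\begin{lemma}\label{lem:witness}
Suppose that there is no hard disjoint pair. Let $r$ be a constant, and let $B_1,\dots,B_r\in\NPpoly$ have empty intersection. Then some function $W$ with values in $[r]$ has polynomial-size circuits and satisfies $v\notin B_{W(v)}$ for every string $v$.
\end{lemma}

Let $(\H_n)$ be explicit, with VC dimension at most $d$, where $d\ge1$. For $u\in\{0,1\}^{d+1}$, let $B_u$ consist of the tuples $(a_0,\dots,a_d)$ of instances of a common length $n$ that some $h\in\H_n$ labels by $u$. The parameter of $h$ is a certificate, so $B_u\in\NPpoly$. No tuple receives all $2^{d+1}$ labelings, so these sets have empty intersection. By Lemma~\ref{lem:witness}, polynomial-size circuits compute a labeling $W(a_0,\dots,a_d)$ that no member of $\H_n$ realizes.

For a set $Y\subseteq\X$, define, in the spirit of \cite{DKRS},
\[
F(Y)=\bigl\{v:Y\to\{0,1\}\ :\ (v(a_0),\dots,v(a_d))\ne W(a_0,\dots,a_d)\text{ for all }a_0,\dots,a_d\in Y\bigr\}.
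\]
This set contains the restriction of $\H_n$ to $Y$, and it has VC dimension at most $d$. Sauer's lemma gives $|F(Y)|\le(|Y|+1)^d$. Moreover, for $Y'\subseteq Y$, every member of $F(Y)$ restricts to a member of $F(Y')$. We can therefore list $F(Y)$ with $\poly(n,|Y|)$ gates: add the points one at a time, extend every surviving labeling in both ways, and discard those that violate a constraint.

The learner takes examples $(x_1,y_1),\dots,(x_{2m-1},y_{2m-1})$. Call the test example $(x_{2m},y_{2m})$, and let $Y=\{x_1,\dots,x_{2m}\}$. The learner chooses $\hat v\in F(Y)$ with the fewest mistakes on the first $m$ examples, and predicts $\hat v(x_{2m})$. Ties are broken lexicographically after sorting $Y$.

Write $\lambda_s(v)=\ind{v(x_s)\ne y_s}$. The choice of $\hat v$ is invariant under permutations of examples $m+1,\dots,2m$. Hence the learner's error probability is
\[
\E\Bigl[\frac1m\sum_{s=1}^m\lambda_{m+s}(\hat v)\Bigr]
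\ \le\ \E\Bigl[\frac1m\sum_{s=1}^m\lambda_s(\hat v)\Bigr]
+\E\Bigl[\max_{v\in F(Y)}\frac1m\sum_{s=1}^m\bigl(\lambda_{m+s}(v)-\lambda_s(v)\bigr)\Bigr].
\]
The first term is at most $\min_{h\in\H_n}\err(h)$, since the restriction of an optimal $h$ lies in $F(Y)$.

In the second term, exchanging examples $s$ and $m+s$ preserves both $Y$ and the joint distribution. We may therefore multiply the summands by independent uniform signs $\xi_s$. We now use the standard chaining bound (see \cite[Section 3]{BBL}): if $A\subseteq\{0,1\}^m$ has VC dimension at most $d$, then $\E\max_{a\in A}\frac1m\sum_s\xi_sa_s\le c_1\sqrt{d/m}$ for an absolute constant $c_1$. On each half of the sample, the loss vectors of $F(Y)$ have VC dimension at most $d$. So the second term is at most $2c_1\sqrt{d/m}$. Taking $m=\lceil4c_1^2d/\epsilon^2\rceil$ proves the theorem. \qed

\subsection{Prescribing the Entire Curve}

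The shape of $T_{\H,\epsilon}$ between its two extremes is left undetermined in \cite{SST}. We show that essentially any nonincreasing shape occurs.

\begin{theorem}\label{thm:curve}
There is a fixed polynomial $q$ with the following property. Take any pair, any $\ell\ge1$, and integers $\sigma(\ell)\ge t_0\ge t_1\ge\dots\ge t_r\ge1$. There is a class $\H$ of VC dimension at most one over $n=\Theta(2^r\ell)$ bits, consisting of decision trees of size $O(n)$, such that for all $\epsilon\le1/6$ and $0\le j\le r$:
\begin{center}
\begin{tabular}{c|c}
Samples & $T_{\H,\epsilon}(m)$\\ \hline
$m\le 2^j/(648\epsilon^2)$ & at least $(t_j-3)/(2c_0\ell)-1$\\
$m\ge 4\cdot2^j/\epsilon^2$ & at most $t_j\cdot q(n/\epsilon)$
\end{tabular}
\end{center}
If the pair is disjoint, the class has an evaluator of size $\poly(n)$.
\end{theorem}

\begin{proof}
We first find subproblems of the prescribed difficulty. Let $V(u)$ be the set of strings in $U_\ell$ with prefix $u$. Selecting between two circuits according to one input bit costs three gates, so
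\[
\sigma(V(u))\le\sigma(V(u0))+\sigma(V(u1))+3 .
\]
Also $\sigma(V(u))=0$ when $|u|=\ell$. Start at the empty prefix, repeatedly move to the child of larger complexity, and stop as soon as the complexity is at most $t_j$. Since $\sigma(\ell)\ge t_j$, the set $V_j$ that we reach satisfies $(t_j-3)/2\le\sigma(V_j)\le t_j$.

An instance now consists of a layer number $a\in\{0,\dots,r\}$ followed by a padded instance of $\H[V_a,2^a]$. Extend each member of $\H[V_a,2^a]$ by zero outside layer $a$, and let $\H$ be the union over all layers. Supports remain disjoint, so the VC dimension is at most one. For a disjoint pair, use the evaluator of Section~\ref{sec:main} with added checks of the layer and the prefixes.

Fixing the layer number to $j$ turns a learner for $\H$ into a learner for $\H[V_j,2^j]$. The lower bound therefore follows from (\ref{eq:lower}).

For the upper bound, take one block for each layer and tag. In a layer $a\le j$, use the $2^a$ cells given by the index. In a layer $a>j$, use the single cell $\{(a,\tau,i):C_a(z_i)=1\}$, where $C_a$ agrees with $f$ on $V_a$ and has size at most $t_a\le t_j$. Then $\G\supseteq\H$, and Lemma~\ref{lem:erm} with $K=2^j$ shows that $m_j=\lceil4\cdot2^j/\epsilon^2\rceil$ examples suffice. The learner has size at most $(m_j+1)rt_j+\poly(n,m_j)\le t_j\cdot q(n/\epsilon)$.
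\end{proof}

For example, suppose that $\sigma(\ell)\ge2^{\sqrt\ell}$, and take $r=\lfloor\log_2\ell\rfloor$ and $t_j=\lfloor2^{(1-j/r)\sqrt\ell}\rfloor$. For fixed $\epsilon$, a single class then has $\Omega(\log n)$ successive superpolynomial speed-ups, each obtained from a constant factor more data.

\subsection{Gaps of Arbitrary Polynomial Size}

In Theorem~\ref{thm:main} we have $k<n$, because the tag lists all $k$ questions. If $\NP$ is hard on average, the questions can share bits, as in the generator of Nisan and Wigderson \cite{NW}.

\begin{theorem}\label{thm:avg}
Let $A\in\NP$ and $\eta\in(0,1/2)$. Suppose that no polynomial-size circuit family decides $A$ on at least a $1-\eta$ fraction of the inputs of every length. Then for every integer $a\ge1$ there are $k=\Theta(n^a)$ and an $\NP$-enumerable family of VC dimension at most one with the following property. For $1/\poly(n)\le\epsilon\le\eta/2$, it has an $\epsilon$-accurate polynomial-time learner with $\lceil4k/\epsilon^2\rceil$ examples, but no $\epsilon$-accurate polynomial-size learner with at most $\eta^4k/(8\epsilon^2)$ examples.
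\end{theorem}

\begin{proof}
Let $\ell=\lfloor\sqrt n/2\rfloor$, and let $q\in[\ell,2\ell)$ and $k\in(n^a/2,n^a]$ be powers of two. Tags are bit arrays indexed by $[\ell]\times\mathbb F_q$. For large $n$, the tag and index fit in $n$ bits, and $q^{2a+1}\ge k$. Let $p_1,\dots,p_k$ be the first $k$ polynomials of degree at most $2a$ over $\mathbb F_q$, and let $u_1,\dots,u_\ell\in\mathbb F_q$ be distinct. Define
\[
z_i(\tau)=(\tau_{s,p_i(u_s)})_{s=1}^\ell,\qquad g(\tau)_i=\ind{z_i(\tau)\in A}.
\]
This table class is $\NP$-enumerable, and the efficient learner of Section~\ref{sec:main} applies to it.

Suppose that an $\epsilon$-accurate learner of size $t$ uses $m\le\eta^4k/(8\epsilon^2)$ examples. Run the experiment of Lemma~\ref{lem:predict} on $h_\tau$ for a uniform tag $\tau$. By averaging, fix $j$ and all other randomness except the $\ell$ tag bits that form $z_j$, keeping the error at most $\eta$. For $i\ne j$, the strings $z_i$ and $z_j$ share at most $2a$ tag positions. Each training label thus depends on at most $2a$ bits of $z_j$, and can be computed with $O_a(1)$ gates. We obtain a circuit of size $t+O_a(m)$ that decides $A$ on at least a $1-\eta$ fraction of $\{0,1\}^\ell$. Every large $\ell$ occurs, at $n=4\ell^2$, and $m\le\poly(n)$. Hence $t$ is not polynomially bounded.
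\end{proof}

The same bounds, with $\eta=1/3$ and efficiently computable $\epsilon$, hold against uniform algorithms under the exact assumption of \cite{SST}. Given a one-way permutation $P$, use the tag $(r,P^k(s))$ and the entries $g_i=\langle P^{i-1}(s),r\rangle\bmod2$. For uniform $r$ and $s$, this table is pseudorandom given the tag \cite[Sections 2.5 and 3.4]{Gol}. Lemma~\ref{lem:predict} would predict a random entry from the others with probability at least $2/3$, a contradiction. This variant is close in spirit to \cite{DGR,Ser}, and we include it only for comparison.

\section{Discussion}

We have shown that a tight polynomial tradeoff between data and runtime follows from worst-case circuit hardness of $\NP$. For classes of bounded VC dimension and polynomial-size learners, the existence of a gap is equivalent to $\NP\not\subseteq\Ppoly$ when the class is $\NP$-enumerable. It is equivalent to the existence of a hard disjoint pair when the class is explicit.

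Our classes are artificial, like those of \cite{DGR,SST,BKST}. It remains open to obtain a gap for a natural class from a worst-case assumption. We also do not know whether $\NP\not\subseteq\Ppoly$ alone can place the threshold above $n/\epsilon^2$. Finally, the converse in Theorem~\ref{thm:nec}(b) requires constant dimension, and it would be interesting to find the right assumption when the dimension grows with $n$.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:predict}}

Put $\beta=\epsilon/\eta\le1/2$. Let $Q$ be the distribution of $(i,y)$ in which $i$ is uniform in $[k]$ and $y=h(x_i)$ with probability $1/2+\beta$. Let $\D$ be the distribution of $(x_i,y)$. Then $\err(h)=1/2-\beta$.

Let $p=\Pr[L(S,x_j)\ne h(x_j)]$, where $S\sim\D^m$ and $j$ is uniform and independent of $S$. The noise in the test label is independent of the prediction, so the error of $L$ on $\D$ is $1/2-\beta+2\beta p$. Since $L$ is $\epsilon$-accurate, $p\le\epsilon/(2\beta)=\eta/2$.

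Let $Q_j$ be obtained from $Q$ by making the label at index $j$ a fair bit. The two distributions differ only at $(j,0)$ and $(j,1)$, so
\[
\mathrm{KL}(Q\,\|\,Q_j)\le\chi^2(Q\,\|\,Q_j)=2\cdot\frac{(\beta/k)^2}{1/(2k)}=\frac{4\beta^2}{k}.
\]
By additivity of relative entropy and Pinsker's inequality, $Q^m$ and $Q_j^m$ have total variation distance at most $\sqrt{2\beta^2m/k}\le\eta/2$. Conditioned on $j$, the samples $S$ and $S'$ are the images of $Q^m$ and $Q_j^m$ under the same map. Therefore $\Pr[L(S',x_j)\ne h(x_j)]\le p+\eta/2\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:minimax}}

We may assume that $V$ is nonempty. Consider the finite game in which one player chooses $z\in V$ and the other chooses a function of circuit size at most $t$. By the minimax theorem, there is a distribution over such circuits that errs on each $z\in V$ with probability at most $1/3$. Draw $r=18\ell+1$ circuits from it independently. By Hoeffding's inequality, their majority errs on a given $z$ with probability at most $e^{-2r/36}<2^{-\ell}$. By a union bound, some choice is correct on all of $V$. The majority of $r$ bits takes $O(r)$ gates, so the total size is $rt+O(r)$. \qed

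\subsection{Proof of Lemma~\ref{lem:erm}}

For a cell $c$, let $\gamma(c)=\E[(2y-1)\ind{x\in c}]$, and let $\hat\gamma(c)$ be the corresponding sample average. If $h$ is the indicator of the union of a collection $R$ of cells, then
\[
\err(h)=\Pr[y=1]-\sum_{c\in R}\gamma(c).
\]
The same identity holds empirically, so ERM maximizes $\sum_{c\in R}\hat\gamma(c)$. Every admissible $R$ has at most $K$ cells. By Cauchy--Schwarz,
\[
\Bigl|\sum_{c\in R}(\hat\gamma(c)-\gamma(c))\Bigr|\ \le\ \Delta:=\Bigl(K\sum_{c}(\hat\gamma(c)-\gamma(c))^2\Bigr)^{1/2},
\]
where the last sum runs over all cells of all blocks. The excess error of $\hat h$ is thus at most $2\Delta$. Since the cells are disjoint,
\[
\E[\Delta^2]=K\sum_c\mathrm{Var}(\hat\gamma(c))\le\frac Km\sum_c\Pr[x\in c]\le\frac Km .
\]
Jensen's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:witness}}

We use induction on $r$. If $r=1$, then $B_1$ is empty and we take $W\equiv1$.

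For $r>1$, the languages $B_1$ and $B_2\cap\dots\cap B_r$ form a disjoint pair. This pair is not hard, so some $R\in\Ppoly$ contains $B_1$ and is disjoint from $B_2\cap\dots\cap B_r$. The $r-1$ languages $R\cap B_2,B_3,\dots,B_r$ lie in $\NPpoly$ and have empty intersection. Let $W'$, with values in $\{2,\dots,r\}$, be the function that the induction hypothesis gives for them. Put $W(v)=1$ if $v\notin R$, and $W(v)=W'(v)$ if $v\in R$. In both cases $v\notin B_{W(v)}$. \qed

\section{An Additional Result: Uniform Hardness Does Not Suffice Relative to an Oracle}\label{app:oracle}

One might hope to weaken the assumption of Theorem~\ref{thm:main} to $\mathsf{RP}\ne\NP$ by asking only for a lower bound against uniform algorithms. This cannot be done with a relativizing proof.

\begin{proposition}
There is an oracle relative to which $\NP\not\subseteq\mathsf{BPP}$, and every $\NP$-enumerable family of bounded VC dimension has a uniform $\epsilon$-accurate learner that uses $O(\log^2n/\epsilon^2)$ examples and $\poly(n/\epsilon)$ time.
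\end{proposition}

\begin{proof}
Let $n_1=16$ and $n_{s+1}=2^{n_s}$. Build a set $B$ in independent stages. With probability $1/2$, stage $s$ is empty. Otherwise it contributes one string $0^{n_s}w$, where $w$ is uniform of length $(\log_2n_s)^2$. The oracle is the disjoint union of $B$ and a $\mathsf{PSPACE}$-complete language.

The language $\{1^{n_s}:\text{stage $s$ is nonempty}\}$ is in $\NP$ relative to this oracle. Fix a probabilistic polynomial-time machine. For large $s$, it cannot query later stages on input $1^{n_s}$. Condition on the earlier stages. If the machine accepts with probability greater than $1/3$ when stage $s$ is empty, then it fails in that case. Otherwise, it accepts with probability less than $2/3$ for all but an $o(1)$ fraction of the choices of $w$, because it makes polynomially many queries and there are $n_s^{\log_2 n_s}$ choices. Either way, it fails at stage $s$ with conditional probability at least $1/2-o(1)$. So almost surely every machine fails at some stage. Fix such a $B$.

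Now take an $\NP$-enumerable family of VC dimension at most $d$. The enumerator, its $\NP$ queries and the circuits it outputs access only oracle strings of length at most some polynomial $p(n)$. Up to that length, there are only $2^{O(\log^2n)}$ sets $B'$ of the form described above. For each of them, let $\H_n^{B'}$ be the class enumerated with $B'$ in place of $B$. All machines are clocked, and malformed outputs are read as the zero function.

Let $\G$ be the union of those classes $\H_n^{B'}$ that have VC dimension at most $d$. It contains $\H_n$. If it shatters $D$ points, Sauer's lemma gives $2^D\le2^{O(\log^2n)}(D+1)^d$, so $D=O(\log^2n)$. Hence ERM over $\G$ is $\epsilon$-accurate with $O(\log^2n/\epsilon^2)$ examples. Finding and evaluating this minimizer takes polynomial space and no access to $B$. It therefore takes polynomial time with the oracle.
\end{proof}

\end{document}
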